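# Projective Transformations That Round a Polytope About Its Analytic Center

Claude

*Autonomous unpublished manuscript*

**Abstract**

At the analytic center of a polytope defined by $m$ inequalities, the Hessian of the logarithmic barrier gives a contained and a containing ellipsoid with scale factor $m-1$. Freund showed that an elementary projective transformation turns any interior point into the analytic center, or into the w-center for prescribed weights $w$. We ask how far the scale factor can be reduced by choosing that point well.

For a simple $n$-dimensional polytope with $m$ facets and equal weights, some choice gives a factor of at most $\sqrt{n(m-1)}$. In the worst case this is optimal within a factor of 5 for all $m>n\ge3$, and within $1+o(1)$ as $n$ and $m/n$ tend to infinity. The bound holds because every simple polytope has a projective image whose analytic center is its centroid. For arbitrary bounded systems and weights, we bound the infimum of the factor by a quantity that depends only on the weights and on which constraints are tight on which faces. We also give an algorithm that approaches these bounds, in polynomial time when the weights are equal. The bound $\sqrt{n(m-1)}$ extends to bounded nondegenerate semidefinite systems of order $m$.

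## I. Introduction

This paper concerns the interplay of two results of Freund [5]. Let $X$ be an $n$-dimensional polytope defined by $m$ inequalities, with positive weights $w_i$ that sum to one, and let $\bar w$ be the smallest weight. The w-center of $X$ maximizes $\sum_i w_i\ln s_i$, where $s$ is the vector of slacks.

The first result, which extends work of Sonnevend [16], gives contained and containing ellipsoids at the w-center with scale factor $(1-\bar w)/\bar w$. The second, which extends work of Karmarkar [10] and Lagarias [12], gives for each interior point $\bar x$ a projective image $Z$ of $X$ whose w-center is $\bar x$.

The first result promises the same factor for every $\bar x$, although the shape of $Z$ depends strongly on $\bar x$. Our question is how small the factor can be made by the choice of $\bar x$, with the weights left as the user prescribed them.

### The Scale Factor at the W-Center

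Suppose that $X$ is simple and the weights are equal. Then $X$ has projective images whose factor is arbitrarily close to $m-1$. In Section II we show that it also has one whose factor is at most
$$\sqrt{n(m-1)}.$$
The gain is in the containing ellipsoid, whose radius in Freund's normalization falls from $\sqrt{m-1}$ to $\sqrt n$. The underlying fact can be stated without projective language: there is an interior point, with slack vector $\bar s$, such that
$$\max_i \frac{s_i}{\bar s_i}\ \le\ (n+1)\cdot\frac1m\sum_{i=1}^m\frac{s_i}{\bar s_i}$$
for the slack vector $s$ of every point of $X$.

For arbitrary systems and weights, $n+1$ is replaced by a number $D$ that measures the weighted degeneracy of the faces. It follows that Freund's factor can always be improved, except on a pyramid whose base has the smallest weight and whose other constraints all pass through the apex.

Smaller factors are known if one may change the barrier or the weights. Combining Vaidya's volumetric barrier with the logarithmic barrier gives $O(\sqrt{nm})$ [15]. The barrier of Lee and Sidford [13] gives $n$ times a power of $\ln m$, and John's ellipsoid [9] gives $n$. We know of no earlier general improvement for the logarithmic barrier with prescribed weights. We do not claim a better iteration bound for linear programming, where $\bar x$ is the current iterate and cannot be chosen freely.

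### Making the W-Center a Classical Center

In Section III we show that the w-center can be made to coincide with any one of four classical centers: the centroid, the Santaló point, and the centers of the largest contained and smallest containing ellipsoids. It suffices that the constraints tight on each face of codimension $k\ge1$ have total weight less than $k/(n+1)$.

The closest earlier work is that of Izmestiev [8], who asks when a projective transformation can give two sets a common centroid. His variational method treats a finite set and a body when each supporting hyperplane holds less than a $1/(n+1)$ share of the points. By polarity, this gives the Santaló case for simple polytopes with equal weights and $m>n(n+1)$. In that range our upper bound could also be deduced from his result and Proposition 2.1 below. The argument given here allows the threshold $k/(n+1)$, which covers every simple polytope. It treats all four centers, and it gives a bound even when coincidence is impossible.

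Belloni and Freund [3] choose a projective transformation that improves the symmetry of a body about a given point, but that point is not required to be the analytic center. Hersch's normalization [7] is a forerunner in which the body is a ball. Our face condition resembles the subspace condition for the radial isotropic position of Barthe [2] and Forster [4]. There the $m$ rows may be rescaled freely, whereas here the scaling must come from a point of $X$.

### Lower Bounds, an Algorithm, and Semidefinite Systems

In Section IV we construct simple polytopes none of whose projective images does much better than our bound. The radius $\sqrt n$ is the best bound independent of $m$ in each dimension $n\ge2$, and the factor $\sqrt{n(m-1)}$ is asymptotically best possible, including its constant.

In Section V we present an algorithm that comes arbitrarily close to the bounds. Each iteration solves $m$ linear programs and moves toward a vertex. Section VI treats nondegenerate linear matrix inequalities.

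### Notation

Throughout Sections II to V, the system $X=\{x\mid Ax\le b,\ Mx=g\}$ is bounded, has dimension $n\ge1$, and has $m$ inequalities. The set $\operatorname{int}X$ of points at which all the inequalities are strict is assumed nonempty. We put $d=n+1$. The system is *nondegenerate* if exactly $n$ inequalities are tight at each vertex. A simple polytope is always described by its facets.

The vector of ones is $e$. For a vector $s$, the corresponding diagonal matrix is $S$. For an index set $I$, we write $w(I)=\sum_{i\in I}w_i$.

## II. Ellipsoids at the W-Center of a Projective Image

Let $V\subset R^m$ be the linear span of the slack vectors $b-Ax$, $x\in X$, and let $K=V\cap R^m_+$. Under our assumptions $\dim V=d$, and $K$ is the cone generated by the slack vectors.

Let $\bar x\in\operatorname{int}X$ have slack vector $\bar s$, and let $y=A^T\bar S^{-1}w$. By [5, Theorem 4.1], the transformation
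$$z=\bar x+\frac{x-\bar x}{1-y^T(x-\bar x)}$$
maps $X$ onto a polytope $Z$ whose w-center is $\bar x$. The denominator equals $w^T\bar S^{-1}s$, and the slack vector of $z$ is $s$ divided by this number. We may therefore identify $Z$ affinely with the slice
$$T(\bar s)=\{t\in K\mid w^T\bar S^{-1}t=1\},\tag{2.1}$$
and $\bar x$ with $\bar s$.

No projective image is missed in this way. The image of $X$ under a projective transformation with positive denominator is affinely a bounded slice of $K$. By the optimality conditions, the slice with w-center $\bar s$ is $T(\bar s)$. The quantities below are unchanged when $\bar s$ is multiplied by a positive scalar, so we let $\bar s$ range over all positive vectors of $K$.

For $t\in V$, call $\rho=\bar S^{-1}t$ the *relative slack*. The ellipsoids of [5] are
$$E(r)=\Big\{t\in V\ \Big|\ w^T\rho=1,\ \ \sum_i w_i(\rho_i-1)^2\le r^2\Big\}.$$
Let $r_{IN}$ be the largest and $r_{OUT}$ the smallest radius with $E(r_{IN})\subset T(\bar s)\subset E(r_{OUT})$. The *scale factor* is $\phi(\bar s)=r_{OUT}/r_{IN}$. Theorem 2.1 of [5] states that
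$$r_{IN}^2\ge \frac{\bar w}{1-\bar w},\qquad r_{OUT}^2\le\frac{1-\bar w}{\bar w}.\tag{2.2}$$

For a nonempty face $F$ of $X$, let $N(F)$ be the set of inequalities that are not identically tight on $F$. The vectors of $V$ supported on $N(F)$ form a space of dimension $\dim F+1$. Define
$$D=\max_F\ \frac{\dim F+1}{w(N(F))},\tag{2.3}$$
where $F=X$ is allowed. Since $|N(F)|\ge\dim F+1$, we have $n+1\le D\le1/\bar w$. We say that the *face condition* holds if
$$w(N(F))>\frac{\dim F+1}{n+1}\quad\text{for every nonempty face }F\ne X.\tag{2.4}$$
In that case $D=n+1$.

**Theorem 2.1.** For every bounded system and all positive weights,

i) $\displaystyle\inf_{\bar s}r_{OUT}^2\le D-1$ and $\displaystyle\inf_{\bar s}\phi(\bar s)\le\sqrt{(D-1)(1-\bar w)/\bar w}$.

ii) If the face condition holds, some $\bar s$ has $r_{OUT}^2\le n$ and $\phi(\bar s)\le\sqrt{n(1-\bar w)/\bar w}$.

iii) Every $\bar s$ has $r_{OUT}^2+1\ge D/(n+1)$.

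Thus $D$ determines the infimum of $r_{OUT}^2+1$ within a factor of $n+1$. We record two consequences before turning to the proof.

**Corollary 2.1.** The face condition holds if the system is nondegenerate and every $w_i<1/(n+1)$. With equal weights, every simple polytope has a projective image with $r_{OUT}\le\sqrt n$ and $\phi\le\sqrt{n(m-1)}$.

*Proof.* A proper face of dimension $j$ has exactly $n-j$ tight inequalities. Hence $w(N(F))>1-(n-j)/(n+1)$, which is (2.4). This covers equal weights when $m>n+1$. When $m=n+1$, use (2.2). ∎

**Corollary 2.2.** We have $\inf_{\bar s}\phi(\bar s)=(1-\bar w)/\bar w$ if and only if some vertex of $X$ is tight on all inequalities but one, and that one has weight $\bar w$.

Both the theorem and this corollary will be proved by means of the quantity
$$\kappa(\bar s)=\max\{t_i/\bar s_i\mid t\in T(\bar s),\ 1\le i\le m\}.$$

**Proposition 2.1.** For every $\bar s$,
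$$r_{OUT}^2\le\kappa-1\qquad\text{and}\qquad\kappa-1\le\phi\le\sqrt{(\kappa-1)(1-\bar w)/\bar w}.$$

*Proof.* For $t\in T(\bar s)$ we have $0\le\rho\le\kappa e$ and $w^T\rho=1$. Therefore
$$\sum_i w_i(\rho_i-1)^2=\sum_i w_i\rho_i^2-1\le\kappa-1.\tag{2.5}$$
Together with (2.2), this gives both upper bounds. The point $\bar s-(t-\bar s)/\phi$ lies in $E(r_{IN})$ and so is nonnegative. Hence $\rho\le(1+\phi)e$, which gives the lower bound. ∎

*Proof of Theorem 2.1.* Theorem 3.1 below shows that $\inf\kappa\le D$, and that under the face condition some $\bar s$ has $\kappa\le n+1$. Parts (i) and (ii) then follow from Proposition 2.1.

For (iii), let $F$ attain (2.3), and take $t\in T(\bar s)$ supported on $N(F)$. The Cauchy–Schwarz inequality gives
$$\sum_i w_i\rho_i^2\ge \frac1{w(N(F))}\ge \frac D{n+1}.\qquad∎$$

*Proof of Corollary 2.2.* Such a vertex exists exactly when $V$ contains a unit vector $e_i$ with $w_i=\bar w$. In that case $\kappa\ge1/\bar w$ for every $\bar s$, so $\phi=(1-\bar w)/\bar w$ by Proposition 2.1 and (2.2).

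Conversely, if the infimum has this value, Theorem 2.1 forces $D=1/\bar w$. For a face attaining (2.3), the set $N(F)$ then consists of exactly $\dim F+1$ indices, each of weight $\bar w$. By dimension, $V$ contains every vector supported on $N(F)$, including the unit vectors. ∎

**Remark 2.1.** The choice of $\bar x$ matters for every simple polytope other than a simplex. Take equal weights, and let $\bar x$ tend to a point in the relative interior of facet $i$. For a fixed positive $s\in K$, the ratio $(s_i/\bar s_i)/(w^T\bar S^{-1}s)$ tends to $m$. Hence $\kappa\to m$ and $\phi\to m-1$.

## III. Projective Transformations That Make the W-Center a Classical Center

A polytope $Z$ of dimension $n$ is the *join* of $Z_1$ and $Z_2$ if it is their convex hull and $\dim Z_1+\dim Z_2=n-1$. There is then a unique affine function $\theta$ on $Z$ that equals 1 on $Z_1$ and 0 on $Z_2$.

A *regular center* is a rule $p$ that assigns a relative interior point to each $n$-dimensional convex body and has the following properties:

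(3.1a) $p$ commutes with affine isomorphisms and is continuous in the Hausdorff metric on $n$-dimensional bodies.

(3.1b) $p(Z)-(z-p(Z))/n\in Z$ for every $z\in Z$.

(3.1c) If the polytope $Z$ is the join of $Z_1$ and $Z_2$, then $\theta(p(Z))=(\dim Z_1+1)/(n+1)$.

**Theorem 3.1.** For every bounded system and all positive weights, $\inf_{\bar s}\kappa(\bar s)\le D$. If the face condition holds and $p$ is any regular center, there is a positive $\bar s\in K$ with $p(T(\bar s))=\bar s$. At this point $\kappa(\bar s)\le n+1$.

We prepare the proof with two propositions. The first supplies regular centers. The second describes the center of $T(s)$ as $s$ approaches the boundary of $K$.

**Proposition 3.1.** The centroid, the Santaló point, the center of the smallest containing ellipsoid, and the center of the largest contained ellipsoid are regular centers.

*Proof.* Property (3.1a) is classical for all four points [6], [14]. Property (3.1b) is the Minkowski–Radon inequality for the centroid [6], and it follows from John's theorem [9] for the two ellipsoids. To verify (3.1c), let $f=\dim Z_1+1$.

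Under the uniform distribution on a join, $\theta$ has density proportional to $\theta^{f-1}(1-\theta)^{d-f-1}$. Its mean is $f/d$, which settles the centroid.

Next, normalize the smallest containing ellipsoid to be the unit ball. John's conditions give vertices $u_k$ of unit length and weights $\sigma_k\ge0$ with
$$\sum\sigma_k=1,\qquad\sum\sigma_ku_k=0,\qquad\sum\sigma_ku_ku_k^T=I/n.$$
The vectors $\hat u_k=(\sqrt n\,u_k,1)$ have squared length $d$ and satisfy $\sum\sigma_k\hat u_k\hat u_k^T=I$. Those coming from $Z_1$ lie in a subspace of dimension $f$. Taking the trace on that subspace shows that their total weight is at most $f/d$. Likewise, the vertices of $Z_2$ have total weight at most $(d-f)/d$. Both bounds must be equalities, so $\theta(0)=f/d$.

The other two centers are handled by polarity. If $p$ is the Santaló point of $Z$, the origin is the centroid of $(Z-p)^\circ$. If $p$ is the center of the largest contained ellipsoid, John's conditions show that the origin is the center of the smallest ellipsoid containing $(Z-p)^\circ$. Polarity preserves (3.1b), so only (3.1c) remains.

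Write the join as a slice $h_1(u_1)+h_2(u_2)=1$ of a direct sum of cones $K_1\oplus K_2$. Its polar about $p=(p_1,p_2)$ is affinely the slice $a_1(p_1)+a_2(p_2)=1$ of $K_1^*\oplus K_2^*$, with the origin corresponding to $(h_1,h_2)$. This is a join with the same dimensions. Its function $\theta$ takes the value $h_1(p_1)$ at the origin, and that is also the value of the original $\theta$ at $p$. ∎

Fix a regular center and write $P(s)=p(T(s))$. This map is continuous on the positive vectors of $K$. By (3.1b),
$$t\le d\,P(s)\quad\text{for every }t\in T(s).\tag{3.2}$$

**Proposition 3.2.** Let a sequence of positive vectors $s\in K$ converge to $s^*\neq0$. Let $F$ be the face for which $N=N(F)$ is the support of $s^*$, and let $\rho=S^{-1}P(s)$. Then
$$\sum_{i\in N}w_i\rho_i\ \longrightarrow\ \frac{\dim F+1}{d}.$$

*Proof.* If $F=X$, the sum is identically 1. Otherwise let $I$ be the complement of $N$, and let $f=\dim F+1$. Write $V=U\oplus U'$, where $U=\{u\in V\mid u_I=0\}$ has dimension $f$. By compactness, it suffices to treat a subsequence along which the subspaces $S^{-1}U$, $S^{-1}U'$ and $S^{-1}V$ converge. Call the limits $V_1$, $V_2$ and $V^*$.

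The space $V_1$ is supported on $N$. On $U'$ we have $\|u_N\|\le C\|u_I\|$ for some constant $C$. Since $s_I\to0$ and $s_N\to s_N^*>0$, the space $V_2$ is supported on $I$. Their dimensions are $f$ and $d-f$, so $V^*=V_1\oplus V_2$.

Every $S^{-1}V$ contains the strictly positive vector $e$, and hence so does $V^*$. It follows that the polytopes
$$S^{-1}T(s)=\{u\in S^{-1}V\mid u\ge0,\ w^Tu=1\}$$
converge to the $n$-dimensional polytope $T^*=\{u\in V^*\mid u\ge0,\ w^Tu=1\}$. By (3.1a), $\rho\to p(T^*)$.

The components of $e$ in $V_1$ and $V_2$ are positive on $N$ and $I$ respectively. Thus $T^*$ is the join of $T^*\cap V_1$ and $T^*\cap V_2$, which have dimensions $f-1$ and $d-f-1$. For this join $\theta(u)=\sum_{i\in N}w_iu_i$, and (3.1c) gives the result. ∎

*Proof of Theorem 3.1.* We perturb $P$ into the interior of the cone, a device familiar from Perron–Frobenius theory. Rescaling the inequalities affects none of the assertions, so assume that $e\in K$.

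Let $0<\varepsilon\le1$. Since $0\le P(s)\le s/\bar w$, the map
$$s\mapsto\frac{P(s)+\varepsilon e}{e^T(P(s)+\varepsilon e)}$$
sends the nonempty compact convex set
$$\{s\in K\mid e^Ts=1,\ s\ge\varepsilon e/(m+1/\bar w)\}$$
continuously into itself. Brouwer's theorem gives $s$ and $\lambda$, depending on $\varepsilon$, with
$$\lambda s=P(s)+\varepsilon e.\tag{3.3}$$
In terms of $\rho=S^{-1}P(s)$, this reads $\rho_i=\lambda-\varepsilon/s_i$. Since $w^T\rho=1$, we have $\lambda\ge1$. Since $P(s)\le\lambda s$, inequality (3.2) gives
$$\kappa(s)\le d\lambda.\tag{3.4}$$

Let $\varepsilon\to0$ along a sequence for which $s$ converges. Let $s^*$ be the limit, with support $N(F)$. For $i\in N(F)$ we have $\rho_i-\lambda\to0$. Proposition 3.2 therefore gives
$$d\lambda\ \longrightarrow\ \frac{\dim F+1}{w(N(F))}\ \le\ D.\tag{3.5}$$
With (3.4), this proves the first assertion.

Now assume the face condition. If $F\ne X$, the limit in (3.5) is less than $d$, which contradicts $\lambda\ge1$. Hence $s^*>0$ and $\lambda\to1$. Passing to the limit in (3.3) gives $P(s^*)=s^*$, and (3.2) gives $\kappa(s^*)\le d$. ∎

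**Remark 3.1.** The threshold $1/(n+1)$ in Corollary 2.1 cannot be raised. In every projective image of a simplex, the w-center has barycentric coordinates $w$. It is therefore not the centroid unless all weights equal $1/(n+1)$.

## IV. Lower Bounds for Simple Polytopes

In this section the weights are equal.

**Theorem 4.1.** Let $m>n\ge2$ and $0<\varepsilon<1$.

i) There is a simple $n$-dimensional polytope with $m$ facets such that every $\bar s$ has
$$r_{OUT}^2+1\ge(1-\varepsilon)\frac{m(n+1)}{m+n}.$$

ii) If $m\ge n+2$ and $1\le k\le n-2$, there is such a polytope for which every $\bar s$ has
$$r_{OUT}^2+1\ge\frac{(1-\varepsilon)\,m}{m/(n-k+1)+k+2},\qquad \frac1{r_{IN}^2}+1\ge\frac{mk}{k+1}.$$

Letting $m\to\infty$ in (i) shows that, in each dimension $n\ge2$, the radius $\sqrt n$ of Corollary 2.1 is the best bound independent of $m$.

To describe the scale factor, let $\phi^*(n,m)$ be the supremum of $\inf_{\bar s}\phi(\bar s)$ over simple $n$-dimensional polytopes with $m$ facets.

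**Corollary 4.1.** For all $m>n\ge3$,
$$\tfrac15\sqrt{nm}\le\phi^*(n,m)\le\sqrt{n(m-1)}.$$
Moreover, $\phi^*(n,m)/\sqrt{nm}\to1$ as $n\to\infty$ and $m/n\to\infty$.

The examples are duals of cyclic polytopes and their products with simplices. Let $0<\delta<1/m$, choose $\gamma>\delta^{-2}$, and put $\xi_i=\gamma^i$. Let $C(n,m)$ be the set of real polynomials $q$ of degree at most $n$ with
$$q(\xi_i)\ge0\quad(i=1,\dots,m),\qquad\sum_iq(\xi_i)=1.$$
This is an $n$-dimensional polytope. It is simple because a nonzero $q$ has at most $n$ roots. Each inequality defines a facet, because a multiple of $(\xi-\xi_i)^2$ is tight on the $i$th inequality alone.

**Proposition 4.1.** For every positive vector $\bar s$, there are a point of $C(n,m)$ and an index set $I$ with $|I|\le(m+n)/(n+1)$ such that the relative slack of the point satisfies
$$\sum_{i\in I}\rho_i\ge(1-m\delta)\sum_{i=1}^m\rho_i.$$

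*Proof.* For $j=0,\dots,n$, the monomial $\xi^j$ has relative slack proportional to $\rho^j$, where $\rho_i^j=\xi_i^j/\bar s_i$. Let
$$I_j=\{i\mid\rho^j_i\ge\delta\max_l\rho^j_l\}.$$
If $i\in I_j$ and $l\in I_{j+1}$, then $\rho_i^j\ge\delta\rho_l^j$ and $\rho_l^{j+1}\ge\delta\rho_i^{j+1}$. Multiplying these inequalities gives $\xi_l\ge\delta^2\xi_i$, so $l\ge i$.

Thus $\max I_j\le\min I_{j+1}$, and $\sum_j(|I_j|-1)\le m-1$. Some $I_j$ therefore has at most $1+(m-1)/(n+1)$ elements. The entries of $\rho^j$ outside this set sum to at most $m\delta\max_l\rho_l^j$. ∎

**Proposition 4.2.** Let $\Pi$ be the orthogonal projection onto $\bar S^{-1}V$. Then
$$1/r_{IN}^2+1=m\max_i\Pi_{ii}.$$
In particular, $1/r_{IN}^2\ge n$.

*Proof.* The number $1/r_{IN}^2$ is the maximum of $mu_i^2/\|u\|^2$ over all $i$ and all nonzero $u\in\bar S^{-1}V$ orthogonal to $e$. Since $e\in\bar S^{-1}V$, the projection onto the space of such $u$ is $\Pi-ee^T/m$. This gives the formula. The last assertion holds because $\Pi$ has trace $n+1$. ∎

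*Proof of Theorem 4.1.* Choose $\delta$ with $(1-m\delta)^2\ge1-\varepsilon$. Suppose some point has at least a fraction $1-m\delta$ of its total relative slack on a set $I$. The identity in (2.5) and the Cauchy–Schwarz inequality give
$$r_{OUT}^2+1\ge\frac{m\sum_i\rho_i^2}{(\sum_i\rho_i)^2}\ge(1-\varepsilon)\frac m{|I|}.\tag{4.1}$$
Part (i) follows from Proposition 4.1.

For (ii), take the product of $C(n-k,m-k-1)$ with a $k$-dimensional simplex. It is simple and has $m$ facets. Apply Proposition 4.1 to the first factor, choose any point in the second, and add the $k+1$ inequalities of the simplex to $I$. Then (4.1) applies with $|I|\le m/(n-k+1)+k+2$.

Moving within the simplex factor changes only its own $k+1$ slacks. Hence $\bar S^{-1}V$ contains a $k$-dimensional subspace supported on these coordinates. The corresponding diagonal entries of $\Pi$ sum to at least $k$, so one of them is at least $k/(k+1)$. Proposition 4.2 completes the proof. ∎

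*Proof of Corollary 4.1.* The upper bound is Corollary 2.1. For the lower bound, take $\varepsilon$ small.

If $m<6n$, part (i) gives $r_{OUT}^2\ge(n-1)/2\ge n/3$. By Proposition 4.2, $\phi^2\ge n^2/3\ge nm/18$.

If $m\ge6n$, part (ii) with $k=1$ gives $r_{OUT}^2\ge n/4$ and $1/r_{IN}^2\ge m/3$. Thus $\phi^2\ge nm/12$.

For the limit, use (ii) with $k=\lfloor\sqrt{\min(n,m/n)}\rfloor$ and $\varepsilon\to0$. Then $r_{OUT}^2\ge(1-o(1))n$ and $1/r_{IN}^2\ge(1-o(1))m$. ∎

## V. An Algorithm for Choosing the Point

The proof of Theorem 3.1 is not constructive. Here we obtain the bound on $\inf\kappa$ by a finite procedure.

Assume that the equality constraints have been eliminated and that $A$ and $b$ are integral. The $d$ columns of $\hat A=[\,b,\,-A\,]$ form a basis of $V$. Let $\Delta$ be the largest absolute value of a square subdeterminant of $\hat A$. The remaining data are rational weights, a rational point of $\operatorname{int}X$, a tolerance $0<\varepsilon\le1/2$, and a number $\bar D\ge D$. For a simple polytope with equal weights, take $\bar D=n+1$.

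**Algorithm 1.**

**Step 0.** Let $s$ be the slack vector of the given point, scaled so that $\min_is_i=1$. Put $R=\max_is_i$.

**Step 1.** (Find the largest relative slack.) For each $i$, maximize $t_i/s_i$ over $T(s)$. Let $t$ be a vertex at which $\kappa(s)$ is attained.

**Step 2.** (Stopping test.) If $\kappa(s)\le(1+\varepsilon)\bar D$, return the point of $X$ whose slack vector is proportional to $s$.

**Step 3.** (Move toward the vertex.) Choose $\tau$ with $\varepsilon/4\le\tau\bar D\le\varepsilon/2$. Replace $s$ by $s+\tau t$ and go to Step 1.

**Theorem 5.1.** Algorithm 1 executes Step 3 at most
$$10\,\varepsilon^{-2}\big(2d\ln(d\Delta)+\bar D\ln R\big)$$
times. At the point returned,
$$\phi\le\sqrt{\big((1+\varepsilon)\bar D-1\big)(1-\bar w)/\bar w}.$$

Progress is measured by the growth of a determinant under rank-one updates, as in Khachiyan's rounding algorithm [11]. Here the determinant appears only in the analysis. Let
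$$\mu(s)=\max\{|\det(u^1,\dots,u^d)|\ :\ u^k\in V,\ -s\le u^k\le s\},$$
where determinants are taken in the basis $\hat A$. The potential function is
$$\Phi(s)=\ln\mu(s)-\bar D\sum_iw_i\ln s_i.$$

**Lemma 5.1.** If $s,t\in K$ and $s>0$, then $\mu(s+t)\ge\mu(s)\,(1+\max_it_i/s_i)$.

*Proof.* Let $u^1,\dots,u^d$ attain $\mu(s)$, and write $t=\sum_k\beta_ku^k$. After changing the signs of some $u^k$, we may assume that $\beta\ge0$. Then $t\le(\sum_k\beta_k)s$. The vectors $u^k+t$ lie between $-(s+t)$ and $s+t$, and their determinant is $1+\sum_k\beta_k$ times the original one. ∎

**Lemma 5.2.** If $s\in K$ and $s\ge e$, then $\Phi(s)\le\frac d2\ln d+d\ln(d\Delta)$.

*Proof.* Choose a set $B$ of $d$ independent rows of $\hat A$ greedily, in order of increasing $s_i$. Since $|\det\hat A_B|\ge1$, Hadamard's inequality gives
$$\mu(s)\le d^{d/2}\prod_{i\in B}s_i.\tag{5.1}$$

By Cramer's rule, each extreme ray of $K$ has an integral generator with entries at most $\Delta$. Write $s$ as a nonnegative combination of at most $d$ such generators. We claim that for every $\alpha\ge1$,
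$$|\{i\in B\mid s_i>d\Delta\alpha\}|\ \le\ D\,w(\{i\mid s_i>\alpha\}).\tag{5.2}$$

If no coefficient in the combination exceeds $\alpha$, the left side is zero. Otherwise, let $F$ be the smallest face containing the vertices whose generators have coefficients greater than $\alpha$. Every $i\in N(F)$ has $s_i>\alpha$. All other rows have $s_i\le d\Delta\alpha$, and together they have rank $d-\dim F-1$. By the greedy choice of $B$, the left side of (5.2) is at most $\dim F+1$. This is at most $D\,w(N(F))$, which proves the claim.

Integrating (5.2) with respect to $\ln\alpha$ over $\alpha\ge1$ gives
$$\sum_{i\in B}\ln s_i\le d\ln(d\Delta)+D\sum_iw_i\ln s_i.$$
The last sum is nonnegative and $D\le\bar D$, so the lemma follows from (5.1). ∎

*Proof of Theorem 5.1.* The entries of $s$ never decrease, so Lemma 5.2 applies throughout. The columns of $\hat A/\Delta$ show that $\mu(s)\ge\Delta^{-d}$. Hence initially $\Phi\ge-d\ln\Delta-\bar D\ln R$.

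Consider one execution of Step 3, and put $\beta=\tau\bar D$. By concavity, $\sum_iw_i\ln s_i$ increases by at most $\ln(1+\tau)\le\tau$. By Lemma 5.1, $\Phi$ therefore increases by at least
$$\ln\big(1+(1+\varepsilon)\beta\big)-\beta\ \ge\ \varepsilon\beta-\tfrac12(1+\varepsilon)^2\beta^2\ \ge\ \tfrac7{16}\varepsilon\beta\ \ge\ \frac{\varepsilon^2}{10}.$$
Its total increase is at most $2d\ln(d\Delta)+\bar D\ln R$, which gives the iteration bound. The bound on $\phi$ is Proposition 2.1. ∎

**Remark 5.1. Size of the numbers.** The vertex $t$ is a multiple of a primitive integral vector $u$ with entries at most $\Delta$. We can choose $\tau$ so that $\tau t=2^ju$ for an integer $j$. Then $2^j\ge\varepsilon/(4\bar D\Delta)$, and a step multiplies each $s_i$ by at most $1+1/\bar w$. The running time is thus polynomial in the input size, $\bar D$ and $1/\varepsilon$. For equal weights, $D\le m$.

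**Remark 5.2. Unknown $D$.** Try $\bar D=d(1+\varepsilon)^j$ for $j=0,1,\dots$, abandoning any run that exceeds the bound of Theorem 5.1. The first run that stops has $\kappa\le(1+\varepsilon)^2D$.

## VI. Semidefinite Systems

Now let $X=\{x\in R^n\mid A_0+\sum_jx_jA_j\succeq0\}$ be bounded and strictly feasible, where the $A_j$ are symmetric matrices of order $m$. Let $V$ be their span, and let $K$ be the cone of positive semidefinite matrices in $V$. For positive definite $S\in K$, the slice
$$T(S)=\{U\in K\mid \operatorname{tr}(S^{-1}U)=m\}$$
is a projective image of $X$ on which $\ln\det$ is maximized at $S$.

Define the ellipsoids, $\phi$ and $\kappa$ as in Section II, with equal weights and with $\rho$ the vector of eigenvalues of $S^{-1}U$. The inequalities (2.2) and Proposition 2.1 remain valid, since their proofs involve only the vector $\rho$.

Call the system *nondegenerate* if, for each nonzero singular $S\in K$, every quadratic form on $\ker S$ is the restriction of a matrix in $V$. This is the condition of Alizadeh, Haeberly and Overton [1], imposed at every boundary point.

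**Theorem 6.1.** Suppose the system is nondegenerate and $m>n+1$, and let $p$ be a regular center. Then some positive definite $S\in K$ satisfies $p(T(S))=S$. At this point $r_{OUT}\le\sqrt n$ and $\phi\le\sqrt{n(m-1)}$.

When $m\le n+1$, the two inequalities already follow from (2.2).

*Proof.* After a congruence, assume that $I\in K$. Put $P(S)=p(T(S))$. We have $0\preceq P(S)\preceq mS$, so the fixed point argument of Section III gives, for each $0<\varepsilon\le1$, a positive definite $S\in K$ of trace one with
$$\lambda S=P(S)+\varepsilon I.$$
Let $\sigma$ be the smallest eigenvalue of $S$, with unit eigenvector $v$. The matrix $S^{-1}P(S)=\lambda I-\varepsilon S^{-1}$ has mean eigenvalue 1, and $v$ belongs to its smallest eigenvalue. Hence $v^TP(S)v\le\sigma$. By (3.1b), $U\preceq dP(S)$ on $T(S)$, and so
$$v^TUv\le d\sigma\quad\text{for every }U\in T(S).\tag{6.1}$$

Let $\varepsilon\to0$ along a sequence with $S\to S^*$, and suppose that $S^*$ is singular. Let $Q$ be the span of the eigenvectors of $S$ whose eigenvalues tend to zero. Then $Q\to\ker S^*$. By nondegeneracy, restriction from $V$ to the quadratic forms on $Q$ is eventually onto, with a uniformly bounded right inverse. We can thus choose bounded matrices $U_0\in V$ whose restriction to $Q$ is $vv^T$.

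In an eigenbasis of $S$, the matrix $\sigma S^{-1/2}U_0S^{-1/2}$ equals $vv^T$ on the block belonging to $Q$. All its other entries are $O(\sqrt\sigma)$. Hence, for suitable $\eta\to0$, the matrix $U_1=\sigma U_0+\eta S$ lies in $K$ and satisfies
$$\operatorname{tr}(S^{-1}U_1)\to1,\qquad v^TU_1v/\sigma\to1.$$
Rescaling $U_1$ into $T(S)$ and applying (6.1) gives $m\le d$, contrary to hypothesis.

Therefore $S^*$ is positive definite. The mean eigenvalue condition gives $\lambda\to1$, so $P(S^*)=S^*$. Then $\kappa(S^*)\le d$ by (3.1b), and Proposition 2.1 gives both bounds. ∎
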